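# Election Manipulation on Undirected and Acyclic Networks with Messages That Can Backfire

Claude

*Autonomous unpublished manuscript*

## Abstract

We study election control through social influence when a message helps the manipulator with some voters and hurts her with others, as when she promotes a third candidate. Even with an unlimited budget, she must then maximize a difference of two influence functions. We prove that, under independent cascades, this unbudgeted problem is equivalent to a concave program on every undirected network and on every acyclic network. This yields a randomized algorithm that comes within $\varepsilon$ votes of the optimum in time polynomial in the input size and $1/\varepsilon$. It applies to any number of candidates under score-based revision, provided that the budget does not bind, all available messages have the same sign, and the goal is the lead over a designated rival. In contrast, on general directed networks it is NP-hard to distinguish no gain from a gain of a constant fraction of the electorate, even with one message. With messages of both signs, approximation within some constant fraction of the electorate is NP-hard on undirected networks too.

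## 1 Introduction

A classical way to influence an election is to campaign about someone who cannot win it. Promoting a third candidate draws votes from the main rival, but also from the manipulator's own candidate. On a social network, the manipulator chooses where such a message starts but not where it ends. It is natural to ask whether the difficulty of aiming it protects the election.

Wilder and Vorobeychik [2018] and Corò *et al.* [2019] give constant-factor algorithms for messages that can only help. Castiglioni *et al.* [2019] allow positive and negative messages on many candidates. They prove that the problem is then inapproximable whenever a last-ranked candidate cannot be made first, and they ask whether undirected networks have structure that a manipulator can exploit in that case. Castiglioni *et al.* [2021] add hardness results for very simple networks. These results on seeding concern a limited budget.

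Backfiring is a separate obstacle, which remains when seeds are free. Consider three blocs of voters on a path, with sure links inside each bloc and a link of probability $1/2$ between consecutive blocs. Each outer bloc has five supporters of the rival $c_1$. The middle bloc has thirteen supporters of the manipulator's candidate $c_0$. Everyone ranks $c_2$ second, and the only available message promotes $c_2$. Seeding one outer bloc changes the expected lead of $c_0$ over $c_1$ by $-1/4$, while seeding both changes it by $+1/4$. Thus a greedy algorithm never starts.

In general the objective is neither submodular nor supermodular. It is a difference of submodular functions, a class that is inapproximable [Iyer and Bilmes, 2012]. When all links are sure, a minimum cut solves the unbudgeted problem [Picard, 1976]. Abebe *et al.* [2018] use minimum cuts for the related problem of overexposure in marketing, and leave probabilistic spread open.

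**Our Contribution.** We solve the unbudgeted problem, for arbitrary signed weights and arbitrary edge probabilities, on all undirected and all acyclic networks, up to any inverse-polynomial additive error (Theorem 3). The idea is to optimize the *probabilities with which the desirable voters are reached*. For every vector of such targets, a single lottery over nested seed sets meets the targets and simultaneously minimizes everyone's exposure. This lottery is easy to approximate, and the resulting objective is concave in the targets.

Consequently, on these networks, near-optimal positive-only and negative-only campaigns against a designated rival can be computed in polynomial time when the budget does not bind (Theorem 5). On general directed networks the same problem is inapproximable within any factor (Theorem 1). So undirected networks do have exploitable structure, at least in this regime. Allowing both signs restores hardness (Theorem 2). We do not solve the general budgeted problem, nor do we optimize the expected margin of victory against several close rivals.

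Our main tool is a comparison theorem for reach probabilities (Theorem 4). Its undirected case is known. It underlies the inequality conjectured by Kozma and Nitzan [2024] and first proved in 2026 by AI systems; see Blanc-Renaudie [2026], Gouéré [2026], Jiang *et al.* [2026] and Jorritsma [2026]. We include their argument for completeness. To our knowledge, the acyclic case, the concave program, the algorithm and the two hardness results are new.

## 2 The Model

We use the model of Castiglioni *et al.* [2019], with the set of available messages made explicit. There are candidates $c_0,\dots,c_\ell$ and a network $G=(V,E,p)$ of $n$ voters. The *live graph* $H$ contains each edge $e$ independently with rational probability $p_e\in(0,1]$ [Kempe *et al.*, 2003]. In an *undirected* network, a live edge can be crossed both ways. A directed network is *acyclic* if it has no directed cycle.

We write $S\to v$ if a live path, possibly empty, leads from $S$ to $v$, and set
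$$x_v(S)=\Pr(S\to v).$$
For an event $\mathcal E$, we write $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$.

The input includes a *repertoire* $\mathcal M$ of messages, each of the form $(c,+)$ or $(c,-)$. A solution chooses a seed set $S_m$ for each $m\in\mathcal M$, subject to $\sum_m|S_m|\le B$. Voter $v$ receives $m$ if $S_m\to v$. All messages use the same live graph.

**Ranking Revision.** We use the score-based rule. A voter gives the candidates scores $\ell+1,\dots,1$ in order of preference. Each distinct message $(c,\pm)$ that she receives changes the score of $c$ by $\pm(1+\zeta)$, where $0<\zeta<1/2$. She votes for the highest score. Our algorithms also allow *committed* voters, who forward messages but never change their vote. Our reductions do not use them.

**Objective.** The *gain* of a solution is the expected increase in the votes of $c_0$ minus the votes of $c_1$. An instance is a *two-horse race* if, for every solution and live graph, $c_1$ has at least as many votes as each $c_i$ with $i\ge2$. In that case the gain is exactly the expected increase in the margin of victory.

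With a single message and no budget, maximizing the gain is an instance of the following problem.

**Definition 1.** Given a network and weights $w\in\mathbb Q^V$, the *signed seeding problem* is to maximize $f(S)=\sum_v w_vx_v(S)$ over all $S\subseteq V$. Its optimum is denoted by $\mathrm{OPT}$.

## 3 General Results

### 3.1 Inapproximability Results

Both reductions use the following result [Berman and Karpinski, 1999]. There is $\alpha>0$ such that, given a simple cubic graph $\Gamma$ on $N$ vertices and an integer $0<K\le 3N/2$, it is NP-hard to distinguish a maximum cut of at least $K+\alpha N$ from one of at most $K-\alpha N$.

We use three candidates and messages about $c_2$ only. A voter who receives both signs does not change. Otherwise her contribution to the gain is as follows.

| First and second choice | only $(c_2,+)$ | only $(c_2,-)$ |
|---|---|---|
| $c_1,c_2$ | $+1$ | $0$ |
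| $c_0,c_2$ | $-1$ | $0$ |
| $c_2,c_0$ | $0$ | $+1$ |
| $c_2,c_1$ | $0$ | $-1$ |

A bloc of such voters, strongly connected by sure edges, acts as one node with any prescribed integer weight for each sign. We then double the electorate by adding isolated voters with ranking $c_1\succ c_0\succ c_2$, which makes the instance a two-horse race.

Below, $Q$ is a sufficiently large integer constant and $q=1/Q$. Constants hidden by $O(\cdot)$ do not depend on $Q$. Both constructions have a number of voters linear in $N$.

**Theorem 1.** *There is $\beta>0$ such that, for two-horse races on directed networks with three candidates, $\mathcal M=\{(c_2,+)\}$ and unlimited budget, it is NP-hard to distinguish optimal gain $0$ from optimal gain at least $\beta n$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves any positive approximation factor.*

*Proof.* For each vertex $i$ of $\Gamma$, create a node of weight $6Q-3$. For each edge $ij$, create a node $z_{ij}$ of weight $-2Q^2$. Add arcs from $i$ and $j$ to $z_{ij}$ with probability $q$, and sure arcs from $z_{ij}$ to $i$ and $j$. Finally, add a sink of weight $-K$, with a sure arc from every vertex node.

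Seeding the sink never helps, and a seed $z_{ij}$ can be replaced by $i$ and $j$ without loss. So let $S$ be a nonempty set of $s$ vertex nodes. Suppose that it cuts $\partial$ edges of $\Gamma$, so that it spans $(3s-\partial)/2$ edges. Let $d(j)$ be the number of neighbors of $j$ in $S$.

Only $O(3^r)$ paths with $r$ uncertain arcs end at a given node other than the sink. Inclusion–exclusion therefore shows that a vertex $j\notin S$ is reached with probability $qd(j)+O(q^2)$. Up to $O(q^3)$, node $z_{ij}$ is reached with probability

- $2q-q^2$, if $i,j\in S$;
- $q+q^2(d(j)-1)$, if $i\in S$ and $j\notin S$;
- $q^2(d(i)+d(j))$, if $i,j\notin S$.

Each cut edge contributes $q^2$ to the two other edges at its unseeded end. Hence
$$
\begin{aligned}
f(S)&=(6Q-3)(s+q\partial)-2Q^2\Big(3qs-q^2\frac{3s-\partial}{2}+2q^2\partial\Big)-K+O(qN)\\
&=\partial-K+O(qN).
\end{aligned}
$$
Choose $Q$ so that the error is at most $\alpha N/2$. In the yes case the optimum is at least $\alpha N/2$. In the no case the empty set is optimal. Moreover, any solution with positive gain yields a cut larger than $K-\alpha N$, and so identifies the yes case. ∎

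**Theorem 2.** *There is $\beta>0$ such that, for two-horse races on undirected networks with three candidates, $\mathcal M=\{(c_2,+),(c_2,-)\}$ and unlimited budget, it is NP-hard to approximate the optimal gain within an additive error $\beta n$.*

*Proof.* A node has weight $(w^+,w^-)$ if it contributes $w^+$ on receiving only $+$, and $w^-$ on receiving only $-$. All weights below are finally multiplied by $Q$.

A *gadget* consists of a node $y$ of weight $(4,0)$ and a node $z$ of weight $(-2,-2)$, joined with probability $1/2$. Consider it in isolation, with $y$ seeded by $+$ only. Seeding $z$ with nothing, $+$, $-$, or both gives gain $3,2,1,2$, respectively. Any other seeding of $y$ gives at most $0$. Call the seeding of gain $3$ *standard*. A *mirror gadget* exchanges the two signs.

For each vertex $i$ of $\Gamma$, create a node of weight $(10q,10q)$. For each edge $ij$, create a gadget and a mirror gadget. Join the $z$-node of each to both $i$ and $j$ by *weak* edges of probability $q$. Call gadgets and vertex nodes *units*.

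Fix a solution, and let $J(L)$ be its gain when exactly the weak edges in $L$ are live. Its overall gain is
$$\sum_L q^{|L|}\widehat J(L),\qquad\text{where}\quad \widehat J(L)=\sum_{L'\subseteq L}(-1)^{|L\setminus L'|}J(L').$$
The gain is additive over connected groups of units. So, for $L\ne\emptyset$, the coefficient $\widehat J(L)$ depends only on the units that $L$ touches, and it vanishes unless $L$ connects them. Its absolute value is $O(2^{|L|}|L|)$. Degrees are bounded, so $2^{O(r)}$ connected sets of $r$ weak edges touch a given unit. Thus, for fixed $r$, the terms with $|L|\ge r$ that touch a given unit total $O(q^r)$. The part due to the weights of vertex nodes is $O(q^{r+1})$.

Making a nonstandard gadget standard gains at least $1-O(q)$. Hence all gadgets are standard in an optimal solution. The terms involving a given vertex node then total, up to $O(q^2)$,

- $10q-3q(1+2)=q$, if it is seeded with exactly one sign;
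- $0$, if it is unseeded;
- $-6q$, if it is seeded with both signs.

So an optimal solution gives each vertex exactly one sign, and thereby defines a cut.

Consider any solution of this form. By mirror symmetry, the terms that touch a vertex node $i$ and no other vertex node have a sum independent of the sign of $i$. Up to $O(q^3N)$, the only remaining dependence on signs comes from pairs of weak edges at the same gadget. Their coefficients, summed over the two gadgets of $ij$, are $1+2=3$ if $i$ and $j$ agree, and $2(-1+1+2)=4$ otherwise. The gain is therefore
$$J_0+q^2\cdot(\text{size of the cut})+O(q^3N),$$
where $J_0$ is computable in polynomial time. For large $Q$, the yes and no cases differ by a constant fraction of $n$. ∎

### 3.2 Approximation Results

We now prove our main result.

**Theorem 3.** *There is a randomized algorithm that, given an undirected or acyclic network, weights $w$, and $\varepsilon,\delta\in(0,1)$, returns a set $S\subseteq\{v:w_v>0\}$ such that*
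$$f(S)\ge \mathrm{OPT}-\varepsilon\|w\|_1$$
*with probability at least $1-\delta$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

The structure of the network enters only through the next theorem.

**Theorem 4.** *Let the network be undirected or acyclic, and let $a_1,\dots,a_k,o$ be distinct voters. Put $A_j=\{a_1,\dots,a_j\}$. There are $\gamma_1,\dots,\gamma_k\ge0$ such that*
$$x_o(S)\ge\sum_{i=1}^k\gamma_i\,x_{a_i}(S)\qquad\text{for every }S\subseteq V,$$
*with equality for $S=A_0,\dots,A_k$. In particular, $\sum_i\gamma_i=x_o(A_k)\le1$.*

For undirected networks, this is contained in Proposition 1, Lemma 1 and equation (23) of Jorritsma [2026]. As noted there, an undirected edge may be allowed to join more than two voters. The proof below allows this too.

The weights range over a compact set, and reach probabilities are continuous in $p$. It therefore suffices to prove Theorem 4 when every $p_e<1$, which we assume until that proof is complete.

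For $X\subseteq V$, define the *upstream* $U_X$ as follows. In the undirected case, it is the set of voters connected to $X$ in $H$. In the acyclic case, it is the subgraph of $H$ induced by the voters that reach $X$. Accordingly, a *shape* means a set of voters or a subgraph of $G$. Shapes are ordered by inclusion, and "increasing" is meant weakly.

For $T\subseteq V$, let $\mathcal K_T$ be the convex cone of vectors of the form
$$y_v=\mathbb E[F(U_v);\,T\not\to v]\qquad(v\in V),$$
where $F$ is nonnegative and increasing on the shapes that avoid $T$. We write $T+a$ for $T\cup\{a\}$.

**Lemma 1.** *Let $a\notin T$, $d=x(T+a)-x(T)$ and $y\in\mathcal K_T$. Then $y-\mu d\in\mathcal K_{T+a}$ for $\mu=y_a/d_a$.*

*Proof.* We have $d_v=\Pr(a\to v,\,T\not\to v)$ and $\mu=\mathbb E[F(U_a)\mid T\not\to a]$. Hence
$$y_v-\mu d_v=\mathbb E[F(U_v);\,T+a\not\to v]+z_v,$$
where
$$z_v=\mathbb E[F(U_v)-\mu;\ a\to v,\ T\not\to v].$$
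It suffices to show that $z\in\mathcal K_{T+a}$.

Let $R$ be the set of voters reached from $T$. Write $H-D$ for the live graph with all edges meeting $D$ removed. Revealing $R$ or $U_X$ reveals no edge disjoint from it. So, on the event $T\not\to X$:

- **(R1)** given $R=D$, the upstream $U_X$ is distributed as $U_X(H-D)$;
- **(R2)** given $U_X=D$, the set $R$ is distributed as $R(H-D)$.

Alternating these two resamplings is the Markov chain of van den Berg *et al.* [2006].

**Undirected networks.** Here $U_v=U_a$ whenever $a\to v$. So only the values of $F$ on sets containing $a$ and avoiding $T$ matter. For such a set $D$, and for $D'\supseteq T$ avoiding $a$, define
$$h(D')=\mathbb E\,F(U_a(H-D')),\qquad (\Pi F)(D)=\mathbb E\,h(R(H-D)).$$
The function $h$ is decreasing, so $\Pi F$ is increasing. By (R1) and (R2), $\Pi F(U_a)$ also has mean $\mu$ given $T\not\to a$. Write $z^F$ to show the dependence of $z$ on $F$, and put
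$$\Delta=\mathbf 1_{a\notin R}\,\big(F(U_a)-h(R)\big).$$

By (R2), $z^F_v-z^{\Pi F}_v=\mathbb E[\Delta;\,v\in U_a]$. By (R1), $\mathbb E[\Delta\mid R]=0$, and so $\mathbb E[\Delta;\,v\notin R]=0$. Subtracting and conditioning on $U_v$ gives
$$z^F_v-z^{\Pi F}_v=-\mathbb E[\Delta;\,T+a\not\to v]=\mathbb E[\Phi^F(U_v);\,T+a\not\to v],\tag{1}$$
where $\Phi^F(D)=-\mathbb E\,\Delta(H-D)$ for $D$ avoiding $T+a$.

Let $R_D=R(H-D)$. Revealing $R_D$ reveals only edges that meet it. Therefore, using one copy of $H$ throughout,
$$\Phi^F(D)=\mathbb E\Big[\mathbf 1_{a\notin R_D}\big(F(U_a(H-R_D))-F(U_a(H-D))\big)\Big].$$
If $a\notin R_D$, then $U_a(H-D)\subseteq U_a(H-R_D)$, so the integrand is nonnegative. When $D$ grows, $R_D$ shrinks. The indicator and the first $F$-term then increase, and the second $F$-term decreases. Thus $\Phi^F$ is nonnegative and increasing.

From every state, the Markov kernel $\Pi$ moves to $\{a\}$ with probability at least $\prod_{e\ni a}(1-p_e)>0$. So $\Pi^mF\to\mu$ geometrically. Summing (1) over $F,\Pi F,\Pi^2F,\dots$ represents $z$ by the finite, nonnegative, increasing function $\sum_m\Phi^{\Pi^mF}$.

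**Acyclic networks.** We first record a consequence of the same chain.

> $(*)$ Let $X\subseteq X'$ avoid $T$. The law of $U_X$ given $T\not\to X$ is stochastically dominated by that of $U_{X'}$ given $T\not\to X'$. Also, $\Pr(T\not\to a\mid T\not\to X)\le\Pr(T\not\to a\mid T\not\to X')$.

To see this, run the chains for $X$ and $X'$ from $R=R'=T$, using the same fresh live graph in both at each resampling. If $R'\subseteq R$, step (R1) gives $U_X\subseteq U_{X'}$, and step (R2) again gives $R'\subseteq R$. Each chain converges to its conditional law, since it moves to $R=T$ with positive probability from every state. This proves $(*)$.

Let $Y$ consist of $a$ and all voters with a path to $a$ in $G$, and let $Z=V\setminus Y$. There is no arc from $Z$ to $Y$. By acyclicity, $a$ reaches no other voter of $Y$. Together with the definition of $\mu$, this gives $z_v=0$ on $Y$.

Fix $v\in Z$. Let $D_v$ be its upstream using only arcs with head in $Z$ and tail different from $a$. For a subgraph $D$ avoiding $a$, let $X(D)$ be its set of vertices in $Y$. Let $L(D)$ be the set of live arcs from $a$ to vertices of $D$. Then
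$$
U_v=\begin{cases}
D_v\cup U_{X(D_v)}&\text{if }L(D_v)=\emptyset,\\
D_v\cup L(D_v)\cup U_{X(D_v)+a}&\text{otherwise},
\end{cases}
$$
and $a\to v$ exactly in the second case. The arcs defining $D_v$, the arcs leaving $a$, and the arcs inside $Y$ form three independent families.

For $D$ avoiding $T+a$, write $X=X(D)$. For a nonempty set $L$ of arcs from $a$ to $D$, define
$$h(D,L)=\mathbb E\big[F(D\cup L\cup U_{X+a})\,\big|\,T\not\to X+a\big]-\mu,$$
and set $h(D,\emptyset)=0$. By $(*)$ applied to $\{a\}\subseteq X+a$, we have $h\ge0$. By $(*)$ again, $h$ is increasing in both arguments. Since $L(D)$ grows with $D$, the function $\varphi(D)=\mathbb E\,h(D,L(D))$ is nonnegative and increasing.

Independence now gives
$$z_v=\sum_{D\text{ avoiding }T}\Pr(D_v=D)\,\Pr(T\not\to X(D)+a)\,\varphi(D).$$
For each $D$ in this sum, it also gives
$$\Pr(T+a\not\to v\mid D_v=D)=\Pr(L(D)=\emptyset)\,\Pr(T\not\to X(D)).$$
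Consequently $z_v=\mathbb E[F'(D_v);\,T+a\not\to v]$, where
$$F'(D)=\varphi(D)\,\frac{\Pr(T\not\to a\mid T\not\to X(D))}{\Pr(L(D)=\emptyset)}.$$
The numerator is increasing by $(*)$, and the denominator is positive and decreasing. So $F'$ is nonnegative and increasing.

Finally, $D_v$ is obtained from $U_v$ by an increasing map that does not depend on $v$. The map keeps the vertices in $Z$, together with the arcs that have head in $Z$ and tail different from $a$, and their endpoints. For $v\in Y$ it gives the empty graph, on which $F'=0$. Hence $z\in\mathcal K_{T+a}$. ∎

*Proof of Theorem 4.* Let $d^j=x(A_j)-x(A_{j-1})$. Then $d^j_{a_i}=0$ for $i<j$, and $d^j_{a_j}>0$. By triangularity, there is a unique $\gamma$ for which the functional
$$\Lambda(y)=y_o-\sum_i\gamma_iy_{a_i}$$
vanishes on $d^1,\dots,d^k$. This gives the required equalities.

Vectors in $\mathcal K_{A_k}$ are nonnegative and vanish on $A_k$, so $\Lambda\ge0$ on that cone. By Lemma 1 and downward induction, $\Lambda\ge0$ on every $\mathcal K_{A_j}$. Taking $F$ to be the indicator of meeting $S$ shows that $x(S)\in\mathcal K_\emptyset$. This proves the inequality.

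For the signs, let $F$ be the indicator that a shape contains $a_j$ and at least one other voter. The corresponding vector of $\mathcal K_{A_{j-1}}$ equals $d^j$, except that its coordinate $a_j$ is smaller by $r=\Pr(U_{a_j}=\{a_j\})>0$. Applying $\Lambda$ gives $r\gamma_j\ge0$. ∎

**Remark 1.** Theorem 4 fails on the three nodes $i,j,z_{ij}$ used in Theorem 1. For $(a_1,a_2,o)=(i,j,z_{ij})$, the equalities force $\gamma=(q-q^2,\,q)$. Then $S=\{j\}$ violates the inequality.

We next construct the concave program. Let $A=\{v:w_v>0\}$, and let $\mathcal P$ be the convex hull of the vectors $x(S)$ for $S\subseteq V$. As in the Lovász extension, a vector $\lambda\in[0,1]^A$ describes a lottery: draw $t$ uniformly from $[0,1]$ and seed the level set $\{a:\lambda_a>t\}$. Its vector of reach probabilities $x(\lambda)$ belongs to $\mathcal P$ and satisfies
$$x_v(\lambda)=\mathbb E\max\{\lambda_a: a\in A,\ a\to v\},\tag{2}$$
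where an empty maximum is $0$.

The next statement is the analogue of the domination principle in potential theory.

**Lemma 2.** *Let $y\in\mathcal P$ and $\eta\ge0$. If $x_a(\lambda)\le y_a+\eta$ whenever $\lambda_a>0$, then $x_o(\lambda)\le y_o+\eta$ for every $o\in V$.*

*Proof.* Order the support of $\lambda$ by decreasing value. Every level set is then a prefix. For $o$ outside the support, Theorem 4 gives
$$x_o(\lambda)=\sum_i\gamma_ix_{a_i}(\lambda)\le\sum_i\gamma_iy_{a_i}+\eta\le y_o+\eta.\qquad∎$$

Given targets $g\in[0,1]^A$, say that $\lambda$ *fits $g$ within $\eta$* if

- $x_a(\lambda)\ge g_a-\eta$ for all $a\in A$, and
- $x_a(\lambda)\le g_a+\eta$ whenever $\lambda_a>0$.

The following procedure is a variant of the greedy decomposition in Lemma 4 of Jorritsma [2026].

**Lemma 3.** *For every distribution over live graphs and every $g\in[0,1]^A$, some $\lambda$ fits $g$ within $0$. For the uniform distribution on a given list of graphs, such a $\lambda$ can be computed in polynomial time.*

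*Proof.* Start with all coordinates equal to $1$ and unfrozen. Lower the unfrozen coordinates together. Freeze $a$ as soon as $x_a(\lambda)=g_a$. Stop when all coordinates are frozen or their common value reaches $0$.

The maximum in (2) for a frozen voter $a$ includes $\lambda_a$. It is therefore unaffected when coordinates no larger than $\lambda_a$ are lowered. So frozen voters end with $x_a(\lambda)=g_a$, and the others end with $\lambda_a=0$ and $x_a(\lambda)\ge g_a$. Between freezings, (2) is affine in the common value, so the next freezing is found by solving linear equations in one variable. ∎

For $g\in[0,1]^A$, define
$$m_o(g)=\min\{y_o:\ y\in\mathcal P,\ y_a\ge g_a\ \text{for all }a\in A\},$$
$$\Psi(g)=\sum_{a\in A}w_ag_a-\sum_{o\notin A}|w_o|\,m_o(g).$$
The minimum is over a nonempty set, which contains $x(A)$. Each $m_o$ is convex because $\mathcal P$ is convex. Hence $\Psi$ is concave. Although the minima are taken separately for each $o$, the next lemma shows that one lottery attains all of them.

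**Lemma 4.** *Normalize $\|w\|_1=1$. If $\lambda$ fits $g$ within $\eta$, then $|x_o(\lambda)-m_o(g)|\le\eta$ for every $o$, and some level set $S$ of $\lambda$ has $f(S)\ge\Psi(g)-\eta$. Moreover, $\Psi$ is $1$-Lipschitz in the maximum norm, and $\max_g\Psi(g)=\mathrm{OPT}$.*

*Proof.* Let $\lambda^*$ fit $g$ within $0$. Then $x(\lambda^*)$ is feasible in the definition of $m_o(g)$. By Lemma 2 it lies below every feasible vector. So $m_o(g)=x_o(\lambda^*)$ for all $o$.

On the support of $\lambda$ we have $x(\lambda)\le g+\eta\le x(\lambda^*)+\eta$. On the support of $\lambda^*$ we have $x(\lambda^*)=g\le x(\lambda)+\eta$. Two applications of Lemma 2 prove the first claim.

It follows that $w\cdot x(\lambda)\ge\Psi(g)-\eta$. The left side is an average of $f$ over level sets, which proves the second claim. With $\eta=0$, this also gives $\Psi\le\mathrm{OPT}$. Conversely, $\Psi(x(S)|_A)\ge f(S)$ for every $S$.

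Finally, an exact fit for $g'$ fits $g$ within $\|g-g'\|_\infty$. So each $m_o$ is $1$-Lipschitz, and hence so is $\Psi$. ∎

*Proof of Theorem 3.* If $A=\emptyset$, return the empty set. Otherwise normalize $\|w\|_1=1$, and put $k=|A|$, $\rho=\varepsilon/12$ and $\eta=\rho^2/(2k)$.

*Evaluating $\Psi$.* Sample $O(\eta^{-2}(n+\log(1/\delta)))$ live graphs, and let $\hat x$ denote empirical reach probabilities. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ we have $|\hat x_v(S)-x_v(S)|\le\eta$ for all $v$ and $S$. Assume this event. The same bound then holds for all lotteries.

Given $g$, apply Lemma 3 to the sample, obtaining $\lambda(g)$. This vector fits $g$ within $\eta$ under the true distribution. By Lemma 4,
$$\widehat\Psi(g)=\sum_{a\in A}w_ag_a-\sum_{o\notin A}|w_o|\,\hat x_o(\lambda(g))$$
is within $2\eta$ of $\Psi(g)$. Note that Theorem 4 is used only for the true distribution.

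*Maximizing $\Psi$.* We use gradient ascent on a smoothed function, in the manner of Zinkevich [2003] and Flaxman *et al.* [2005]. On the cube $[\rho,1-\rho]^A$, let $\Psi_\rho(g)=\mathbb E\,\Psi(g+u)$, with $u$ uniform in $[-\rho,\rho]^A$. This function is concave, differentiable, and within $\rho$ of $\Psi$. Its partial derivatives are
$$\partial_a\Psi_\rho(g)=\frac{\mathbb E\,[\Psi(g+u^{a,+})-\Psi(g+u^{a,-})]}{2\rho},$$
where $u^{a,\pm}$ is $u$ with coordinate $a$ set to $\pm\rho$. Using one fresh $u$, and $\widehat\Psi$ in place of $\Psi$, gives a gradient estimate $\xi$. Each coordinate of $\xi$ has bias at most $2\eta/\rho=\rho/k$ and absolute value at most $2$.

Let $M=\lceil 2k/\rho\rceil$ and $\theta=1/(2M)$. Start anywhere in the cube. For $M^2$ steps, let $g^{t+1}$ be the projection of $g^t+\theta\xi^t$ onto the cube. Let $g^*$ be the projection of a maximizer of $\Psi$, so that $\Psi_\rho(g^*)\ge\mathrm{OPT}-2\rho$. We have
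$$\|g^{t+1}-g^*\|_2^2\le\|g^t-g^*\|_2^2-2\theta\langle\xi^t,g^*-g^t\rangle+4k\theta^2.$$
Summing over $t$, the average of $\langle\xi^t,g^*-g^t\rangle$ is at most $2k/M\le\rho$. By concavity and the bias bound, the expected average of $\Psi_\rho(g^*)-\Psi_\rho(g^t)$ is at most $2\rho$.

Thus the nonnegative variable $\mathrm{OPT}-\max_t\Psi(g^t)$ has expectation at most $5\rho$. It is at most $10\rho$ with probability at least $1/2$. Repeat the ascent $\lceil\log_2(2/\delta)\rceil$ times.

*Choosing the seeds.* Among all level sets of all vectors $\lambda(g^t)$, return one with the largest empirical value. By Lemma 4, with probability at least $1-\delta$ overall, its true value is at least
$$\mathrm{OPT}-10\rho-3\eta\ge\mathrm{OPT}-11\rho.$$
Since $\Psi$ is Lipschitz, rounding $u$ and the iterates to polynomially many bits costs less than the remaining $\rho$. ∎

### 3.3 Special Cases

We now return to messages on several candidates. With three or more candidates, messages of one sign cannot make a last-ranked candidate first. These are cases for which Castiglioni *et al.* [2019] show that the general problem is inapproximable.

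**Theorem 5.** *Suppose that the network is undirected or acyclic, all messages in $\mathcal M$ have the same sign, and $B\ge n$. For any number of candidates, a solution whose gain is within $\varepsilon$ votes of the optimum can be found with probability at least $1-\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. In a two-horse race, the same guarantee holds for the expected margin of victory.*

*Proof.* Put $\nu(c_0)=1$, $\nu(c_1)=-1$, and $\nu(c_i)=0$ for $i\ge2$.

Suppose first that the messages are positive. Consider an uncommitted voter whose first two choices are $c,c'$. She votes for $c'$ if she receives $(c',+)$ but not $(c,+)$, and for $c$ otherwise. A switch contributes $\nu(c')-\nu(c)$.

It follows that receiving $(c_0,+)$ never lowers her contribution, and receiving $(c_1,+)$ never raises it. We therefore never send $(c_1,+)$. If $(c_0,+)$ is available, we seed it at every voter who ranks $c_0$ first or second.

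A voter contributes only if one of her first two choices is $c_0$ or $c_1$. So her contribution now depends on at most one of the remaining messages. The gain has the form
$$\text{constant}+\sum_{i\ge2,\ (c_i,+)\in\mathcal M}\ \sum_v w^i_v\,x_v(S_{(c_i,+)}),\qquad\text{with}\quad \sum_i\|w^i\|_1\le n.$$
Apply Theorem 3 to each $w^i$, with accuracy $\varepsilon/n$ and failure probability $\delta/\ell$. A voter has $w^i_v>0$ only if her first two choices are $c_1,c_i$. Each voter is thus seeded at most once, and the solution is feasible.

With negative messages, a voter switches if she receives $(c,-)$ but not $(c',-)$. We never send $(c_0,-)$. If $(c_1,-)$ is available, we seed it at every voter who ranks $c_1$ first or second. The gain separates as before. Now $w^i_v>0$ only for first two choices $c_i,c_0$, so again each voter is seeded at most once. ∎

Some assumption on the budget is necessary. With two candidates and an arbitrary budget, the problem includes influence maximization, which is APX-hard on undirected networks [Schoenebeck and Tao, 2019].

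## 4 Extensions

### 4.1 Voters Who Do Not Forward

Call a voter a *listener* if she has incoming arcs only. In the main model of Abebe *et al.* [2018], the accepting agents form an undirected network and the rejecting agents are listeners. The next result extends their unbudgeted algorithm to independent cascades, up to the additive error of Theorem 3.

**Proposition 1.** *Theorem 3 also holds for an undirected network to which listeners are added.*

*Proof.* Seed every listener of positive weight, and no other listener. It remains to choose $S$ in the undirected part. Restrict $\mathcal P$ to such sets. The algorithm then needs only Theorem 4 in the additional case where $o$ is a listener.

Fix a set $X$ in the undirected part. Add a new voter $o'$ and a single edge joining all of $X+o'$, with probability $\sigma$. Then $x_{o'}(S)=\sigma\Pr(S\to X)$, and all other reach probabilities change by at most $\sigma$. Apply Theorem 4 to $o'$ and divide by $\sigma$. The resulting weights are nonnegative and sum to $\Pr(A_k\to X)\le1$. A subsequential limit as $\sigma\to0$ gives the conclusion of Theorem 4 with $\Pr(S\to X)$ in place of $x_o(S)$. Now average over the random set $X$ of voters with a live arc to $o$. ∎

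### 4.2 Small Budgets

When cascades are large, a small budget is nearly as useful as an unlimited one.

**Proposition 2.** *Let the network be undirected, let $|w_v|\le1$ for all $v$, and let $\kappa$ be the expected number of components of $H$. For any $1\le B\le n$, one can find, in randomized time polynomial in the input size and $1/\varepsilon$, a set $S$ with $|S|\le B$ and*
$$\mathbb E f(S)\ge\mathrm{OPT}-2n\sqrt{\kappa/B}-\varepsilon.$$

*Proof.* Sample $B$ voters uniformly with replacement. Let $\tilde w_v$ be $(n/B)w_v$ times the number of occurrences of $v$, and let $\tilde f$ be the corresponding objective.

For a fixed set $D$, the total $\tilde w(D)$ has mean $w(D)$ and variance at most $n|D|/B$. A cascade reaches a union of components of $H$. Summing over components and using Cauchy–Schwarz gives
$$\mathbb E\max_S|\tilde f(S)-f(S)|\le\mathbb E\sum_{D}\sqrt{n|D|/B}\le n\sqrt{\kappa/B}.$$
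Apply Theorem 3 to $\tilde w$, with accuracy and failure probability both $\varepsilon/(2n)$. Its expected loss for $\tilde f$ is at most $\varepsilon$, and it seeds only sampled voters. ∎

## 5 Conclusions and Future Work

Suppose that seeds are plentiful, messages have one sign, and there is one rival to beat. On undirected and acyclic networks, the risk of reaching the wrong voters then gives an election no computational protection. Asymmetric cycles and mutually cancelling messages are each enough to restore worst-case hardness.

Two questions stand out. The first is whether Theorem 4 holds whenever every strongly connected component is undirected, which would unify our two classes. The second is whether, on every undirected network, $O_\varepsilon(B)$ efficiently chosen seeds can match the best $B$ seeds up to $\varepsilon\|w\|_1$. We have also made no attempt to optimize the running time.
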